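# Optimal Regret for Pricing in Edge Computing: Learning from the Set of Offloaders

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a service operator that learns what price to charge for computation offloading to $N$ randomly active *Wireless Devices* (WDs). For this Stackelberg game, Tütüncüoğlu and Dán gave a regret bound that grows at least linearly in the horizon $T$. The sharper bounds since obtained for misspecified kernel bandits are linear as well. We show that the minimax regret is $\sqrt{NT}$, up to logarithmic factors and an additive term polynomial in $N$, if the activity probabilities are bounded away from 0 and 1. The precision needed to locate the optimal price enters only logarithmically. The demand is neither continuous nor monotone, but we prove that an interval of prices cannot hide a reward peak if the offloading statistics at its endpoints are similar. Observing which WDs offload is essential: a policy that uses only the rewards has linear worst-case regret up to a horizon exponential in $N$.**

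## I. Introduction

An edge operator has to set its price without knowing the costs or the workloads of its users. The users share wireless and computing resources, and hence they respond to a price with an equilibrium of a congestion game. A higher price can make a WD with a small task give way to one with a large task, so the demand can jump both up and down.

Tütüncüoğlu and Dán [1] formulated this problem and proposed the *Bayesian Revenue Maximization* (BRM) algorithm. Their main result [1, Theorem 4] bounds its regret for a cache placement $\mathcal X$ by

$$\mathcal O\big(T(\Delta+\epsilon^{max})\sqrt{\Gamma_T}+V\sqrt{\Gamma_TT}\big).$$

Here $\Gamma_T$ is the information gain of a kernel, $\epsilon^{max}$ bounds the noise, and $\Delta$ is the uniform distance from the expected reward to the ball of radius $V$ in the kernel's Hilbert space. Maran and Szepesvári [2] have since obtained $\tilde{\mathcal O}(\sqrt{\Gamma_TT}+\Delta T)$ under eigenvalue decay assumptions. For general reward functions the term $\Delta T$ is unavoidable [3]. For a continuous kernel, $\Delta$ is at least half the largest jump of the reward, so these bounds are at least linear in $T$. Indeed, [1] regards zero average regret as infeasible. Pricing algorithms with uniform guarantees for discontinuous demand [4], [5] do not apply either, since they need monotonicity.

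In this work we remove the linear term by using the structure of the equilibria. We keep the model and the feedback of [1], in which the operator sees its reward and the set of WDs that offload. Let $q_i$ be the activity probability of WD $i$. We obtain the following results.

- If $\delta\le q_i\le1-\delta$, we achieve regret $\tilde{\mathcal O}(\sqrt{NT}+\mathrm{poly}(N/\delta))$. The leading term is optimal.
- If only $q_i\le1-\delta$, we achieve $\tilde{\mathcal O}(\sqrt{N^3T}+N^6/\delta)$. The dependence on $T$ and on $\delta$ is optimal up to logarithms.
- Policies that use only the rewards, as BRM does, have worst-case regret $\Omega(\min\{T,2^{N/2}/N\})$.
- The average regret also vanishes for joint caching and pricing. For a fixed placement it vanishes on every fixed instance, with no assumption on the $q_i$.

Section II recalls the model, and Section III studies the equilibria. Section IV contains the algorithm and the main theorem, and Section V the lower bounds. Related work and conclusions follow in Sections VI and VII.

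## II. System Model and Problem Formulation

### A. Offloading Model

A set $\mathcal X$ of applications is cached at a known cost $c(\mathcal X)$ per time slot. WD $i\in\{1,\dots,N\}$ is active with probability $q_i$, independently across WDs and slots, and $A$ denotes the set of active WDs. The task of WD $i$ needs $w_i$ cycles, and offloading it at price $\pi$ earns the operator $\pi w_i$. We choose units so that $w_i\le1$ and $\pi\in[0,1]$. We call $w(S)=\sum_{i\in S}w_i$ the *load* of a set $S$.

By [1, Lemma 1], WD $i$ is willing to be one of $m$ offloaders if and only if $\pi\le\pi_{i,m}$, where

$$\pi_{i,m}=\beta_i\big(f_i^l\gamma_i^l-p_i(m)s_i(m)\big),\quad s_i(m)=\frac1{f_i^l}-\frac m{f^c},\quad p_i(m)=\frac{\tilde\sigma_i^2}{h_i}\Big(2^{\frac{m}{WL_{\phi_i}s_i(m)}}-1\Big).\tag{1}$$

Here $f_i^l$ and $f^c$ are the local and the edge processing frequencies, $\beta_i$ and $\gamma_i^l$ are energy cost coefficients, and $p_i(m)$ is the transmit power needed to meet the deadline. The other symbols are positive channel and application constants. We set $\pi_{i,m}=-\infty$ if $s_i(m)\le0$, if $p_i(m)$ exceeds the WD's power limit, or if its application is not cached.

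Both $p_i(m)$ and $p_i(m)s_i(m)$ increase strictly with $m$, since $s\mapsto s(2^{x/s}-1)$ is decreasing for $x>0$. Thus $\pi_{i,m}$ is nonincreasing in $m$. Our upper bounds use no other property of (1).

Let $V_m(\pi)=\{i:\pi\le\pi_{i,m}\}$, where $V_0$ contains all WDs and $V_{N+1}=\emptyset$. As in [1, Lemma 5], the WDs play the equilibrium that is best for the operator. The number of offloaders is $m=\max\{k:|A\cap V_k(\pi)|\ge k\}$. The set $S_\pi=S_\pi(A)$ of offloaders is the $m$-element set of largest load such that

$$A\cap V_{m+1}(\pi)\subseteq S_\pi\subseteq A\cap V_m(\pi).\tag{2}$$

We break ties in favor of smaller indices, which does not affect the reward.

### B. Problem Formulation

The expected load is $\mu(\pi)=E[w(S_\pi)]$, and the expected reward is $\bar r(\mathcal X,\pi)=\pi\mu(\pi)-c(\mathcal X)$. In slot $t$ the operator posts a price $\pi(t)$ and observes the set of offloaders and the reward. At a positive price it thus also observes the load. It does not observe $A$, and it knows none of $q_i$, $w_i$, $\pi_{i,m}$. Its regret is the expectation of [1, Eq. (28)],

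$$\rho_{\mathcal X}(T)=E\sum_{t=1}^T\Big(\max_\pi\bar r(\mathcal X,\pi)-\bar r(\mathcal X,\pi(t))\Big).$$

**Definition 1.** *An instance has resolution $g\in(0,1]$ if $\mu$ is constant on $(\pi^\ast-g,\pi^\ast]\cap[0,1]$ for some optimal price $\pi^\ast$.*

Every instance has a positive resolution, since $\mu$ is a left-continuous step function. Unless stated otherwise, the operator knows $N$, $T$, $g$ and a number $\delta\in(0,1/2]$ such that $q_i\le1-\delta$ for all $i$. Section V shows that a uniform regret bound must depend on both $g$ and $\delta$.

We write $\Lambda=\ln(3NT/g)$, and $\tilde{\mathcal O}$ hides powers of $\Lambda$. The letter $C$ denotes a large absolute constant. An event holds *with high probability* (w.h.p.) if, given the past, it fails with probability at most $e^{-c\Lambda}$, where $c$ can be made arbitrarily large by increasing $C$. This property is preserved under intersections of $\mathrm{poly}(N,\Lambda)$ events. We use the inequalities of Chernoff, Azuma–Hoeffding, McDiarmid and Pinsker in their standard forms [6].

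## III. Structure of Equilibria in the Stage Game

### A. Equilibria at a Single Price

Let $\kappa_i(\pi)=\max\{m:i\in V_m(\pi)\}$. At a given price the game is described by a *model* $M=(\kappa,w,q)$, with $\kappa\in\{0,\dots,N\}^N$ and $w\in[0,1]^N$. We omit the price in this subsection.

Rank the WDs by decreasing $\kappa_i$, then by decreasing $w_i$, and then by increasing index. Let $H(i)$ be the set of WDs ahead of $i$. We say that $i$ is *invited* if $|A\cap H(i)|<\kappa_i$. A set $S$ is *feasible* if $S\subseteq V_{|S|}$. We define $o_i=q_i/(1-q_i)$ and

$$I(S)=V_{|S|+1}\cup S\cup\bigcup_{i\in S}H(i).$$

The set $I(S)$ is an initial segment of the ranking, and $I(S)\subseteq V_{|S|}$ if $S$ is feasible.

**Lemma 1.** *(i) The offloaders are the active invited WDs.*

*(ii) The set of invited WDs is $I(S(A))$. A feasible set $S$ equals $S(A)$ if and only if $A\cap I(S)=S$, and hence it has probability*

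$$P(S)=\prod_{i\in S}o_i\prod_{i\in I(S)}(1-q_i).\tag{3}$$

*(iii) Changing the activity of one WD changes $w(S(A))$ by at most 1. If that WD is not invited, then $S(A)$ does not change.*

*Proof.* Let $m=|S(A)|$. The $k$th active WD in the ranking has $\kappa_i\ge k$ if and only if $|A\cap V_k|\ge k$, that is, if and only if $k\le m$. The first $m$ active WDs form the set selected in (2), which proves (i).

The invited WDs form an initial segment that contains $S(A)$. A WD $i$ behind all of $S(A)$ has at least $m$ active WDs ahead of it, so it is not invited if $\kappa_i\le m$. If $\kappa_i>m$, then $A\cap H(i)\subseteq A\cap V_{m+1}\subseteq S(A)$, so it is invited. The invited set is thus $I(S(A))$, and its active members are $S(A)$. Conversely, let $S$ be feasible with $A\cap I(S)=S$. Then $S$ consists of the first $|S|$ active WDs, and the next active WD, if any, is outside $V_{|S|+1}$. Hence $S(A)=S$, which proves (ii).

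The second claim of (iii) follows from (ii). Activating an invited WD $i$ increases $m$ by 0 or 1. The new offloaders are then $i$ and the first $m-1$ or $m$ of the old ones, which proves the first claim. □

### B. Equilibria at Different Prices

We first show that the expected load can have an arbitrarily narrow peak.

**Example 1.** *Let $N=2$, $w=(1/4,1)$ and $q_1=q_2=q=1-\delta$. Let $\pi_{1,1}=1$, $\pi_{1,2}=a$, $\pi_{2,1}=a+g$ and $\pi_{2,2}=-\infty$. If both WDs are active, then WD 2 offloads for $\pi\in(a,a+g]$, and WD 1 offloads otherwise. Below, inside and above this interval, $\mu$ equals $q(1/4+\delta)$, $q(1+\delta/4)$ and $q/4$, respectively.*

The load can decrease only if the current set of offloaders becomes infeasible.

**Lemma 2.** *If $a\le b$ and $S_a(A)$ is feasible at price $b$, then $|S_b(A)|=|S_a(A)|$ and $w(S_b(A))\ge w(S_a(A))$.*

*Proof.* Let $m=|S_a|$. The sets $V_k$ shrink as the price grows, so $|S_b|\le m$, and feasibility gives $|S_b|\ge m$. Moreover, $A\cap V_{m+1}(b)\subseteq A\cap V_{m+1}(a)\subseteq S_a\subseteq A\cap V_m(b)$. Thus $S_a$ is a candidate in (2) at price $b$. □

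Let $z_{i,m}(\pi)=P(i\in S_\pi,\ |S_\pi|=m)$. The next result is the key to our algorithm. It shows that these probabilities reveal every peak, even when they are known only up to a constant factor.

**Proposition 1.** *Let $a\le b$ and $\eta>0$. Suppose that for all $i$ and $m$,*

$$z_{i,m}(a)\le2z_{i,m}(b)+\eta,\qquad z_{i,m}(b)\le2z_{i,m}(a)+\eta.\tag{4}$$

*Then $\mu(a)-N^3\eta\le\mu(\pi)\le\mu(b)+33N^4\eta/\delta$ for every $\pi\in[a,b]$.*

*Proof.* If $i\notin V_m(b)$, then $z_{i,m}(b)=0$. By (4), therefore,

$$z_{i,m}(a)>\eta\ \Longrightarrow\ i\in V_m(b).\tag{5}$$

Thus $S_a$ is feasible at $b$, and hence at $\pi$, except with probability $N^2\eta$. The lower bound follows from Lemma 2. For the upper bound, by the same lemma, it suffices to prove that

$$P(S_a\text{ is feasible at }b\text{ and }S_\pi\text{ is not})\le32N^3\eta/\delta.\tag{6}$$

On this event $|S_a|=|S_\pi|=|S_b|=m$ for some $m\ge1$, and there is a WD $j\in S_\pi\setminus V_m(b)$. This WD is active and is not in $S_a$, so $j\notin V_{m+1}(a)$. It follows that $\kappa_j(a)=\kappa_j(\pi)=m>\kappa_j(b)$, and that the event

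$$G_j=\big\{|A\cap V_{m+1}(a)|\le m,\ \ |A\cap V_m(b)|\ge m,\ \ |A\cap H_\pi(j)|<m\big\}$$

occurs. Note that $j$ determines $m$, and that $G_j$ does not depend on the activity of $j$. Fix such a $j$ and let $p=P(G_j)$. We show that $q_jp\le32N^2\eta/\delta$, which gives (6) by summing over $j$. Assume the contrary.

Let $F$ consist of $j$ and of the WDs $f\in H_a(j)$ with $\kappa_f(a)=m$. Mark $j$ and every $f\in F$ with $q_f\ge1/(2N)$. Every marked $f$ has $q_f\ge q_j/(2N)$, and the product of $1+o_f=1/(1-q_f)$ over the unmarked $f\in F$ is at most 2. At any price $x$ with $\kappa_f(x)=m$, Lemma 1 gives $z_{f,m}(x)=q_fP(Y_f(x))$, where

$$Y_f(x)=\big\{|A\cap H_x(f)|\le m-1\le|A\cap V_m(x)\setminus\{f\}|\big\}.$$

We bound $P(Y_f(a))$ from below by deleting WDs. Let $f\in F$ and $R\subseteq H_a(f)$. Suppose that $|A\cap V_m(a)|\ge m$ and $|(A\setminus R)\cap H_a(f)|<m$. Delete members of $R$ from $A$ one at a time until fewer than $m$ active WDs are ahead of $f$. The resulting set $A'$ lies in $Y_f(a)$. This is clear if nothing is deleted. Otherwise exactly $m-1$ active WDs remain in $H_a(f)\subseteq V_m(a)$. In both cases $P(A)=P(A')\prod_{k\in A\setminus A'}o_k$.

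First, let $f$ be the first marked WD in the ranking at $a$, and let $A\in G_j$. Let $R$ consist of the unmarked WDs of $F$ ahead of $f$ and of one member of $A\cap V_{m+1}(a)$, if there is one. Summing over the possible deleted sets gives

$$p\le2\Big(1+\sum_{k\in V_{m+1}(a)}o_k\Big)P(Y_f(a))\le\frac{2N}\delta P(Y_f(a)).$$

Hence $z_{f,m}(a)\ge q_jp\delta/(4N^2)>\eta$.

Next, let $f\ne j$ be marked with $z_{f,m}(a)>\eta$, and let $f'$ be the next marked WD. By (5), $\kappa_f(b)=m$. A WD $k\in H_b(f)$ either has $\kappa_k(b)>m$, or has $\kappa_k(b)=m$ and precedes $f$, and thus $j$, in weight and index. Therefore $H_b(f)\subseteq H_\pi(j)$, and so $G_j\subseteq Y_f(b)$. This gives $z_{f,m}(b)\ge p/(2N)$. Since $\eta\le p/(4N)$, (4) yields $z_{f,m}(a)\ge p/(8N)$.

Now apply the deletion argument to $f'$ and to the sets $A$ with $f\in S_a$ and $|S_a|=m$. Let $R$ consist of $f$ and of the unmarked WDs between $f$ and $f'$. We obtain $z_{f,m}(a)\le(2/\delta)P(Y_{f'}(a))$, and hence

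$$z_{f',m}(a)\ge\frac{q_j}{2N}\cdot\frac\delta2\cdot\frac p{8N}>\eta.$$

By induction $z_{j,m}(a)>\eta$. This contradicts (5), because $j\notin V_m(b)$. □

### C. Identification of the Invited WDs

There are up to $N^2$ thresholds, so the optimal dependence on $N$ calls for sharing samples between prices. The obstacle is that a WD that does not offload may be either inactive or not invited. We show that the distribution of the offloaders resolves this ambiguity whenever three WDs can offload together.

Call a model, or the corresponding price, *wide* if $|V_3|\ge3$, and *narrow* otherwise. Given models $M$ and $M'$, call a set $S$ *good* if it is feasible in both, $I(S)=I'(S)$ and $w(S)=w'(S)$. If $S(A)$ is good, then by Lemma 1 the two models have the same offloaders, invited WDs and load for $A$.

**Lemma 3.** *Let $M,M'$ be wide models with $q,q'\in[\delta,1-\delta]^N$, and let $P,P'$ be their distributions (3). Suppose that*

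$$\sum_S\big(\sqrt{P(S)}-\sqrt{P'(S)}\big)^2\le\xi,\qquad P\big(w(S)\ne w'(S)\big)\le\xi.\tag{7}$$

*Then $P(S\text{ is not good})=\mathcal O(N^5\xi/\delta^8)$.*

*Proof.* See the Appendix. □

## IV. Price Elimination for Regret Minimization

We may assume that $\delta\ge1/T$, since otherwise the bounds of Theorem 1 follow from $\rho_{\mathcal X}(T)\le NT$.

### A. Estimation of the Expected Load

Consider a *batch* of at most $2N^2$ positive prices, of which at most $3N$ are narrow. We want to estimate $\mu$ at each of them to within $\varepsilon\in[1/(4T),N]$.

The *direct estimator* averages the load over $\lceil CN\Lambda/\varepsilon^2\rceil$ slots per price. It is accurate w.h.p., by Lemma 1(iii) and McDiarmid's inequality.

The *pooled estimator* sets $\lambda=\varepsilon/(320N^2)$, $n_0=\lceil CN^7\Lambda/(\delta^8\lambda)\rceil$ and $n=n_0+\lceil CN\Lambda/\varepsilon^2\rceil$, and proceeds in four steps.

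1. Post each price $\pi$ for $n_0$ slots. If at most two WDs offload in each of them, declare $\pi$ narrow and output the mean load of $\lceil C\Lambda/\varepsilon^2\rceil$ further slots. Otherwise fit a model $\hat M_\pi$ that maximizes the likelihood of the observed sets. The maximum is over models whose weights reproduce the observed loads and whose activity probabilities lie in $[\delta,1-\delta]\cap\frac{\delta}{Nn_0}\mathbb Z$. The remaining steps concern only the prices with a fitted model.
2. Post each price for $n_0$ more slots. Let $u_i^\pi$ be $\lambda$ plus the fraction of these slots in which $i\in\hat I_\pi(S_\pi)$.
3. Choose a distribution $\nu$ on the prices that maximizes $\sum_i\ln v_i$, where $v_i=\sum_\pi\nu_\pi u_i^\pi$. Post each $\pi$ for $\lceil n\nu_\pi\rceil$ slots.
4. Let $J=\{i:v_i\ge8N\lambda\}$ and $n_i=\lceil nv_i/8\rceil$. For $i\in J$, let $\hat q_i$ be the frequency with which $i$ offloads in the first $n_i$ slots of Step 3 that have $i\in\hat I_\pi(S_\pi)$. Set $\hat q_i=1/2$ if $i\notin J$ or if there are too few such slots. Output the expected load of $\hat M_\pi$ with its activity probabilities replaced by $\hat q$.

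**Lemma 4.** *If $q\in[\delta,1-\delta]^N$, then w.h.p. all outputs of the pooled estimator are $\varepsilon$-accurate, and it uses $\mathcal O\big(N\Lambda/\varepsilon^2+N^{11}\Lambda/(\delta^8\varepsilon)\big)$ slots.*

*Proof.* At a wide price, at least three WDs offload with probability at least $\delta^3$. Thus w.h.p. all prices are classified correctly, which gives the number of slots. The outputs for narrow prices are accurate by Hoeffding's inequality, since their load is at most 2.

*The fitted models.* Fix a wide price, and let $\xi=c_0\delta^8\lambda/N^5$ for a small absolute constant $c_0$. Rounding $q$ down to the grid retains a fraction $(1-1/(Nn_0))^{Nn_0}\ge1/4$ of the true likelihood. The fitted model retains at least as much, and in particular it is wide. If a fixed $P'$ violates the first inequality of (7), then Markov's inequality gives

$$P\Big(\prod_t\frac{P'(S_t)}{P(S_t)}\ge\frac14\Big)\le2\Big(\sum_S\sqrt{P(S)P'(S)}\Big)^{n_0}\le2e^{-n_0\xi/2}.$$

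There are at most $(N+1)^NN!\,(Nn_0/\delta)^N$ candidate distributions, because the weights affect (3) only through the ranking.

The indicator vectors of the observed sets span one of at most $2^{N^2}$ subspaces, and the true and fitted loads agree on this span. A fixed subspace of probability less than $1-\xi$ contains all observations with probability at most $e^{-n_0\xi}$. Since $n_0\xi\ge c_0CN^2\Lambda$, union bounds show that (7) holds w.h.p. By Lemma 3, each later slot then yields a good set with probability at least $1-\lambda$.

*The allocation of slots.* Let $\hat\tau_i^\pi(p)$ be the probability that $i$ is invited in $\hat M_\pi$ under activity probabilities $p$. The numbers $\hat\tau_i^\pi(q)$, $P(i\in I_\pi(S_\pi))$ and $P(i\in\hat I_\pi(S_\pi))$ are within $\lambda$ of each other. By Chernoff's inequality, w.h.p. all three lie in $[u_i^\pi/2-2\lambda,\ 2u_i^\pi]$. The first-order optimality condition for $\nu$ is

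$$\sum_iu_i^\pi/v_i\le N\quad\text{for every }\pi.\tag{8}$$

Step 3 has at most $2n$ slots, so w.h.p. at most $4n\lambda$ of them yield a set that is not good. For $i\in J$, consider the slots in which $i$ is truly invited, and the slots with $i\in\hat I_\pi(S_\pi)$. Both lists have expected length at least $nv_i/4$, so w.h.p. both have length at least $n_i$.

Give each WD an independent Bernoulli$(q_i)$ sequence. Generate each slot of Step 3 by scanning the true ranking, reading the next entry of the sequence of each invited WD, and using fresh randomness for the others. This gives the correct distribution, since an invitation depends only on the WDs ahead. For $i\in J$, let $\tilde q_i$ be the mean of the first $n_i$ entries, and let $\tilde q_i=1/2$ otherwise. The $\tilde q_i$ are independent.

The two lists above differ in at most $4n\lambda$ slots. Of their initial segments of length $n_i$, the one that ends first therefore has at most $4n\lambda$ slots outside the other. Hence

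$$|\hat q_i-\tilde q_i|\le32\lambda/v_i\le4/N,\qquad i\in J.\tag{9}$$

*The estimation error.* Fix $\pi$ and omit it. Let $\Psi(p)$ be the expected load of the fitted model under $p$, and let $\Phi$ be $\Psi$ or any $\hat\tau_i$. The function $\Phi$ is multilinear. Replacing the coordinates of $p$ by those of $p'$, from the back of the fitted ranking to the front, gives

$$\Phi(p')-\Phi(p)=\sum_k(p'_k-p_k)d_k,\qquad|d_k|\le\hat\tau_k(p).\tag{10}$$

Here $d_k$ is the expected effect of activating $k$ when the WDs ahead of it follow $p$ and those behind it follow $p'$. The bound on $d_k$ is due to Lemma 1(ii) and (iii).

Take $p=q$ and $p'=\tilde q$. By (8), the terms with $k\notin J$ contribute at most $\sum_{k\notin J}u_k\le8N^2\lambda=\varepsilon/40$. The terms with $k\in J$, taken from back to front, are sub-Gaussian martingale differences. Their variance proxies sum to at most

$$\sum_{k\in J}\frac{\hat\tau_k(q)^2}{4n_k}\le\sum_k\frac{4u_k}{nv_k}\le\frac{4N}n\le\frac{4\varepsilon^2}{C\Lambda}.$$

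Thus w.h.p. $|\Phi(\tilde q)-\Phi(q)|\le\varepsilon/10$ for every choice of $\Phi$. In particular, $\hat\tau_k(\tilde q)\le2u_k+\varepsilon/10$. Now take $p=\tilde q$ and $p'=\hat q$ in (10). By (8) and (9),

$$|\Psi(\hat q)-\Psi(\tilde q)|\le64N\lambda+4\varepsilon/10\le6\varepsilon/10.$$

Finally, $|\Psi(q)-\mu(\pi)|\le N\lambda$. The three errors sum to less than $\varepsilon$. □

### B. Offloader Guided Elimination

Algorithm 1 alternates between bisection and elimination, as does the algorithm of [5] for monotone demand. What is new is the test that decides whether to bisect.

To *measure* a batch, we obtain estimates $\hat\mu$ from one of the two estimators. We also post each price for $\lceil C\Lambda/\eta\rceil$ slots and record the empirical frequencies $\hat z_{i,m}$. An interval $[a,b]$ with measured endpoints is *balanced* if

$$|\hat\mu(a)-\hat\mu(b)|\le2\varepsilon\quad\text{and}\quad\frac1{\sqrt2}\le\frac{\hat z_{i,m}(a)+\eta}{\hat z_{i,m}(b)+\eta}\le\sqrt2\ \text{ for all }i,m.$$

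**Algorithm 1: Offloader Guided Elimination (OGE), stopped after $T$ slots**

```
1  K = ⌈3NT/g⌉,  G = {1/K, 2/K, ..., 1}
2  for phase ℓ = 1, ..., ⌈log₂(2NT)⌉ do
3      ε = N/2^ℓ,  η = δε/(33N⁴)
4      let [min G, max G] be the only cell, and measure its endpoints
5      while some unbalanced cell has prices of G in its interior do
6          split every such cell at a median of these prices
7          measure the new endpoints as one batch
8      for each π in G interior to a cell [a,b], set μ̂(π) = (μ̂(a)+μ̂(b))/2
9      keep in G the prices with π·μ̂(π) ≥ max{x·μ̂(x) : x in G} − 6ε
10 post any price of G in the remaining slots
```

### C. Regret Analysis

**Lemma 5.** *W.h.p., every phase measures $\mathcal O(\Lambda)$ batches, each with at most $2N^2$ prices of which at most $3N$ are narrow, and ends with $|\hat\mu-\mu|\le3\varepsilon$ on $G$.*

*Proof.* We argue by induction over the batches. If a batch has the stated size, then w.h.p. its estimates $\hat\mu$ are $\varepsilon$-accurate. By Chernoff's inequality, w.h.p. each $\hat z_{i,m}+\eta$ is also within a factor $2^{1/4}$ of $z_{i,m}+\eta$. Hence a cell is balanced whenever the maps $S_a$ and $S_b$ coincide.

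A cell that is split must therefore contain a threshold in $[a,b)$, so at most $N^2$ cells are split at a time. If the new endpoint is narrow, then so is $b$. In that case $[a,b)$ contains some $\pi_{i,m}$ with $m\le3$, since otherwise $V_1,V_2,V_3$ agree at $a$ and $b$, and (2) gives $S_a=S_b$. Thus at most $3N$ new endpoints are narrow. Each split halves the number of interior prices, so there are $\mathcal O(\Lambda)$ batches.

Every balanced cell satisfies (4). Proposition 1 then gives $\mu(a)-\varepsilon\le\mu(\pi)\le\mu(b)+\varepsilon$ inside the cell, so the estimate in Line 8 is $3\varepsilon$-accurate. □

We are now ready to state our main result. The implied constants are absolute.

**Theorem 1.** *Consider an instance with resolution $g$, and let $\Lambda=\ln(3NT/g)$.*

*(a) If $\delta\le q_i\le1-\delta$ for all $i$, then OGE with the pooled estimator has regret*

$$\rho_{\mathcal X}(T)=\mathcal O\big(\Lambda\sqrt{NT}+N^{11}\Lambda^3/\delta^8\big).$$

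*(b) If $q_i\le1-\delta$ for all $i$, then OGE with the direct estimator has regret*

$$\rho_{\mathcal X}(T)=\mathcal O\big(\Lambda\sqrt{N^3T}+N^6\Lambda^3/\delta\big).$$

*Proof.* A slot loses at most $N$, so the failure of the high-probability events contributes $\mathcal O(1)$. By Definition 1, the best grid price loses at most $N/K\le1/T$ per slot.

By Lemma 5, the best grid price is never eliminated, and every price that survives a phase earns at most $12\varepsilon$ less. Every price posted in a phase thus loses at most $24\varepsilon$ against the best grid price. This also holds in the first phase, where $\varepsilon=N/2$. The last phase has $\varepsilon\le1/T$, so Line 10 contributes $\mathcal O(1)$.

By Lemmas 4 and 5, a phase lasts $\mathcal O(\alpha/\varepsilon^2+\beta/\varepsilon)$ slots, where

$$(\alpha,\beta)=(N\Lambda^2,\ N^{11}\Lambda^2/\delta^8)\ \text{ in (a)},\qquad(\alpha,\beta)=(N^3\Lambda^2,\ N^6\Lambda^2/\delta)\ \text{ in (b)}.$$

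The phases with $\varepsilon\le\sqrt{\alpha/T}$ together lose at most $24\sqrt{\alpha T}$. Each of the $\mathcal O(\Lambda)$ other phases loses $\mathcal O(\alpha/\varepsilon+\beta)$. Since $\varepsilon$ halves from phase to phase, their sum is $\mathcal O(\sqrt{\alpha T}+\beta\Lambda)$. □

The theorem extends to joint caching and pricing, for which [1] gives no regret bound.

**Corollary 1.** *Let $Q$ be the number of placements that fit in the storage, and suppose that an optimal placement has resolution $g$. The bounds of Theorem 1 hold against the best pair $(\mathcal X,\pi)$, with $\Lambda=\ln(3QNT/g)$, after multiplying the first term by $\sqrt Q$ and the second by $Q$.*

*Proof.* Discard the placements with $c(\mathcal X)>N$, which are worse than the empty one. A slot then loses at most $2N$. Keep one set $G$ per placement, and run Lines 4–8 for each nonempty one. In Line 9, compare $\pi\hat\mu(\pi)-c(\mathcal X)$ across all placements. The proof above applies with $\alpha$ and $\beta$ multiplied by $Q$. □

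Theorem 1 is uniform over instances. If the constants may depend on the instance, then a standard change point search (cf. [4], [7]) covers every instance of [1], including those with $q_i=1$.

**Proposition 2.** *There is a policy that knows neither $g$ nor $\delta$ and has $\rho_{\mathcal X}(T)=\mathcal O(\ln^5T)$ on every fixed instance, with an instance-dependent constant.*

*Proof.* Let $k=\lceil\ln T\rceil$, and estimate every load by a mean over $k^4$ slots. Start with the prices $1/k,2/k,\dots,1$. Whenever two neighboring estimates differ by more than $2/k$, bisect their interval $\lceil\log_2T\rceil$ times, keeping the half with the larger difference. Then commit to the price with the best estimated reward among 1 and the final left endpoints.

By Hoeffding's inequality, all estimates are $1/k$-accurate except with probability $\mathcal O(k^2e^{-2k^2/N^2})=o(1/T)$. For large $T$, the jump points of $\mu$ in $(0,1)$ exceed $1/k$, are more than $1/k$ apart, and have jumps larger than $4/k$. The search then takes $\mathcal O(k^5)$ slots and locates each of them from the left to within $1/T$. One of these finitely many points, or the price 1, is optimal, and the suboptimal ones lose a fixed amount. For large $T$ the chosen price thus loses at most $N/T$ per slot. □

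## V. Lower Bounds

We first check that the instances we need arise from (1). A WD has *type* $(w,m,x,y)$ if $w_i=w$, $\pi_{i,1}=x$, $\pi_{i,m}=y$, and $\pi_{i,k}=-\infty$ for $k>m$.

**Lemma 6.** *Every type with $w\in(0,1]$ and either $m\ge2$, $x>y>0$, or $m=1$, $x=y>0$, is realized by some WD parameters.*

*Proof.* Choose the input size so that $w_i=w$, a frequency $f_i^l\in(f^c/(m+1),f^c/m)$, and a large power limit. The quantity $e(k)=p_i(k)s_i(k)$ is strictly increasing and does not depend on $\beta_i$ or $\gamma_i^l$. Set $\beta_i=(x-y)/(e(m)-e(1))$, or $\beta_i=1$ if $m=1$, and set $\gamma_i^l=(x/\beta_i+e(1))/f_i^l$. □

We pad the instances below to $N$ WDs with WDs that have $f_i^l>f^c$ and thus never offload.

**Theorem 2.** *Let $N\ge2$.*

*(a) Every policy has regret $\Omega(\sqrt{NT})$ on some instance with $q_i\in[1/4,3/4]$ and resolution $1/4$.*

*(b) Let $\delta\in[0,1/2]$ and $g\le1/(16T^2)$. Every policy has regret $\Omega(\min\{T,\delta^{-1}\ln(1/g)\})$ on some instance with $q_i=1-\delta$ and resolution $g$. For $\delta=0$ the bound is $\Omega(T)$.*

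*(c) Let $N\ge13$ and $g\le1/(32T)$. Every policy that observes only the rewards has regret $\Omega(\min\{T,2^{N/2}/N\})$ on some instance with $q_i=1/2$ and resolution $g$.*

*Proof.* (a) Let $n=\lfloor N/2\rfloor$ and $\epsilon=1/(8\sqrt{nT})$. Take $n$ WDs of type $(1,2n,2,1)$ with $q_i=1/2$, and $n$ WDs of type $(1,2n,1/2+\gamma,1/2)$ with $q_i=1/2\pm\epsilon$. The common sign defines two instances.

The expected load is $n(1\pm\epsilon)$ for $\pi\le1/2$, and $n/2$ for $\pi>1/2+\gamma$. In between it is at most $n(1\pm\epsilon)-4^{-N}$, since the $2n$ WDs cannot all offload. For small $\gamma$, the optimal price is thus $1/2$ in one instance and 1 in the other. A price on the wrong side of $1/2+\gamma$ loses at least $n\epsilon/2$.

The Kullback–Leibler divergence between the two activity processes is at most $nT\cdot4\epsilon^2/(1/4-\epsilon^2)\le1/3$. By Pinsker's inequality, in every slot the two probabilities of choosing the wrong side sum to at least $1/2$. One instance therefore has regret at least $Tn\epsilon/8$.

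(b) Use Example 1 with $a=1/2+kg$, where $k$ is uniform on $\{0,\dots,K-1\}$ and $K=\lfloor1/(2g)\rfloor\ge8T^2$. A price outside $(a,a+g]$ loses at least $aq/4\ge1/16$. At such a price the observation depends on $k$ only if WD 2 alone is active, and then it takes one of two values.

Fix the activities and the policy's randomness, and let $D$ be the number of such slots among the first $t$. Over all $k$, at most $t2^D$ different prices are posted up to and including the first visit to $(a,a+g]$. A visit within $t$ slots thus has probability at most $tE[2^D]/K\le te^{\delta t}/K$. For $t=\min\{T,\lfloor\ln K/(2\delta)\rfloor\}$ this is at most $1/2$, so the regret is at least $t/32$.

(c) Let $n=\lfloor(N-1)/2\rfloor\ge6$. Let $a=7/8+kg$, where $k$ is uniform on $\{0,\dots,K-1\}$ and $K=\lfloor1/(8g)\rfloor\ge4T$. Take $n$ WDs of type $(1/4,2,1,a)$, $n$ of type $(1/2,1,1,1)$, and one of type $(1,1,a+g,a+g)$. Then $\mu\ge3/4-2^{-n}$ on $(a,a+g]$ and $\mu\le1/2+2^{-n}$ elsewhere. A price outside the interval thus loses at least $1/8$.

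Except with probability $(n+2)2^{-n}$, at least two WDs of the first type and one of the second are active. The load is then exactly $1/2$ at every price outside the interval. Let $t=\min\{T,\lfloor2^n/(4n+8)\rfloor\}$. With probability at least $3/4$, this happens in each of the first $t$ slots. The rewards then do not depend on $k$ until the interval is visited, and a visit has probability at most $t/K\le1/4$. The regret is at least $t/16$. □

Part (a) matches the leading term of Theorem 1(a). For fixed $N\ge2$, $\delta\le1/4$ and $g=1/(16T^2)$, parts (a) and (b) together with Theorem 1(b) show that the minimax regret under $q_i\le1-\delta$ is $\tilde\Theta(\min\{T,\sqrt T+1/\delta\})$. Part (c) shows that no choice of kernel or acquisition function can give BRM the guarantees of Theorem 1. It also shows that the constant in Proposition 2 can be exponential in $N$.

## VI. Related Work

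A number of works study kernel bandits under misspecification. The analysis in [1] builds on [3], which has a misspecification term of order $\Delta T\sqrt{\Gamma_T}$, as does [8]. The factor $\sqrt{\Gamma_T}$ is removed in [2] for a class of kernels. These results hold for arbitrary rewards close to the hypothesis class. Ours concern the rewards of the offloading game, and this is what allows us to remove $\Delta$.

Another line of work considers posted prices with unknown demand [9], including discontinuous demand [4], [10]. Closest to ours is [5], which achieves regret $\tilde{\mathcal O}(\sqrt{nT})$ for $n$ linear pieces with monotone jumps. Its authors observe that a narrow peak forces linear regret without monotonicity. We borrow their phase structure, and the idea of a hidden peak in Theorem 2. Proposition 1 takes the place of monotonicity, and pooling reduces the leading term to $\sqrt{NT}$ although there can be of order $N^2$ pieces.

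Learning in Bayesian Stackelberg games is considered in [11] for several followers with an unknown type distribution, and in [12] for a follower with unknown payoffs. Under action feedback, [12] proves a regret lower bound exponential in the bit length of the payoffs. In the offloading game the regret is polynomial in $\ln(1/g)$.

Several of our tools are known. Sensitivity bounds weighted by observation probabilities, as in (10), are used for combinatorial bandits [13], where the learner sees which arms were triggered. Lemma 3 recovers that information in our setting. Condition (8) is a diagonal case of the Kiefer–Wolfowitz theorem [14]. The likelihood argument in Lemma 4 is classical [15], as are the sampling construction in that lemma and the two-point argument in Theorem 2(a) [16].

## VII. Conclusion

We have replaced the regret bound of [1], which is at least linear in $T$, by one whose leading term $\sqrt{NT}$ is optimal up to logarithms. The improvement relies on observing which WDs offload, and a uniform bound polynomial in $N$ is impossible without this feedback. Our additive terms are large and have not been optimized, and we do not claim that the pooled estimator is computationally efficient. It remains open whether the rate $\sqrt{NT}$ is attainable without a lower bound on the activity probabilities, and whether the dependence on $Q$ in Corollary 1 can be made polynomial in the number of applications.

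## Appendix

*Proof of Lemma 3.* All odds $o_i,o'_i$ lie in $[\delta,1/\delta]$. Let $\bar P=\max\{P,P'\}$. Call a set $S$ *matched* if it is feasible in both models, $|\ln(P(S)/P'(S))|\le\delta/5$, and $w(S)=w'(S)$. For a matched set, both $P(S)$ and $P'(S)$ are at least $\bar P(S)/2$.

If one of the first two conditions fails, then

$$\big(\sqrt{P(S)}-\sqrt{P'(S)}\big)^2\ge(1-e^{-\delta/10})^2\bar P(S)\ge\delta^2\bar P(S)/121.$$

If only the third fails, then $\bar P(S)\le2P(S)$. By (7), the unmatched sets thus have total $\bar P$-mass at most $122\xi/\delta^2$.

We claim that for every matched $S$ with $I(S)\ne I'(S)$ there is an unmatched $U$ with

$$|S\triangle U|\le5,\qquad\bar P(U)\ge\delta^6\bar P(S)/4.\tag{11}$$

Each $U$ arises from at most $(N+1)^5$ sets $S$, so the claim implies the lemma. To prove the claim, assume that every $U$ satisfying (11) is matched. The claim is symmetric in the two models, so we may take a WD $l\in I(S)\setminus I'(S)$. Note that $l\notin S$, and let $m=|S|$. We write $+$ and $-$ for adding and removing a WD.

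*Case $m\le2$.* Every $(m+1)$-element set $U\subseteq V_{m+1}$ is feasible in $M$ and has $I(U)\subseteq V_{m+1}\subseteq I(S)$. By (3), $P(U)\ge\delta^5P(S)$, so $U$ is matched, and hence $U\subseteq V'_{m+1}$. Since $|V_{m+1}|\ge3$, this gives $V_{m+1}\subseteq V'_{m+1}$. Exchanging the models shows that $V_{m+1}=V'_{m+1}$.

It follows that $l\notin V_{m+1}$. Thus $l$ is ahead of some $k\in S$ in $M$, and $\kappa_l=\kappa_k=m$. The set $U=S-k+l$ is feasible in $M$ and has $I(U)\subseteq I(S)$. Hence $P(U)\ge\delta^2P(S)$, and $U$ is matched. Since $S$ and $U$ are both matched, $\kappa'_l=\kappa'_k=m$ and $w'_l-w'_k=w_l-w_k$. So $l$ is ahead of $k$ in $M'$ too, which contradicts $l\notin I'(S)$.

*Case $m\ge3$.* Choose distinct $k,k'\in S$, neither of which is the last member of $S$ in $M$. The set $S_1=S-k+l$ is feasible in $M$ and has $I(S_1)=I(S)$. Hence $P(S_1)\ge\delta^2P(S)$, and $S_1$ is matched. Since $l\notin I'(S)$, we get $\kappa'_l=m$ and $I'(S_1)=H'(l)+l\supseteq I'(S)+l$. By (3),

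$$\frac{P(S_1)}{P(S)}=\frac{o_l}{o_k},\qquad\frac{P'(S_1)}{P'(S)}\le(1-\delta)\frac{o'_l}{o'_k}.\tag{12}$$

If $l$ has an immediate successor $l'$ in $M'$ with $\kappa'_{l'}=m$, let $D=\{l'\}$. Otherwise let $D=\emptyset$, in which case $I'(S_1)=V'_m$. Define $S_2=(S-k')\cup D$ and $S_3=(S_1-k')\cup D$. In either case both sets are feasible in $M'$, and $I'(S_2)=I'(S_3)=I'(S_1)\cup D$. By (3),

$$P'(S_3)\ge\delta^2P'(S_1)\ge\delta^4\bar P(S)/4,\qquad P'(S_2)\ge\delta^2P'(S_3).$$

Thus $S_2$ and $S_3$ are matched, and in particular they are feasible in $M$. Moreover, $I(S_2)=I(S_3)$. Indeed, if $D=\emptyset$, both equal $V_m$. If $D=\{l'\}$, both equal $I(S)\cup H(l')\cup\{l'\}$, because $S_2$ and $S_3$ contain the last member of $S$ in $M$. Therefore $P(S_3)/P(S_2)=o_l/o_k$ and $P'(S_3)/P'(S_2)=o'_l/o'_k$. Together with (12), this gives

$$\frac{P(S_1)P(S_2)}{P(S)P(S_3)}=1,\qquad\frac{P'(S_1)P'(S_2)}{P'(S)P'(S_3)}\le1-\delta.$$

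All four sets are matched, so the second ratio is at least $e^{-4\delta/5}>1-\delta$. This contradiction proves the claim. □
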